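# THE LIMITS OF VARIABLE KERNEL MASS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rate attainable by varying the masses of nonnegative kernels, with a common bandwidth tending to zero, is determined for compactly supported $C^3$ densities that have a double zero. The kernel is even, of bounded variation, continuous and positive on $(-1,1)$, and zero elsewhere. The mass function is nonnegative and may depend on the density or on an independent pilot sample. Exactly two rates occur. The best MISE has order $n^{-6/7}$ if $1/(s^3\Lambda(s))$ is completely monotone, where $\Lambda$ is the Laplace transform of the kernel, and order $n^{-5/6}$ otherwise. The kernel proportional to $(1-x^2)^\alpha$, $\alpha\ge0$, has the faster rate if and only if $0\le\alpha\le1$ or $\alpha=2$.

**AMS Subject Classification:** 62G07, 41A29, 44A10.

**Key words and phrases:** Kernel mass adaptation, saturation, complete monotonicity.

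## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a univariate density $f$ with bounded support. Let $K$ be an even probability density on $[-1,1]$ with variance $\sigma^2$, and put $K_h(x)=K(x/h)/h$. The estimator with *mass function* $M\ge0$ is

$$\hat f(x)=\frac1n\sum_{i=1}^n M(X_i)K_h(x-X_i). \tag{1.1}$$

For nonrandom $M$, its mean is $g=K_h*(Mf)$, and its mean integrated squared error is

$$\mathrm{MISE}=\|g-f\|_2^2+\frac{\|K\|_2^2}{nh}\int M^2f-\frac{\|g\|_2^2}{n}. \tag{1.2}$$

The choice $M=1$ gives the familiar rate $n^{-4/5}$. For the rectangular kernel, Sturgeon [10] proposes $M=1-\sigma^2h^2f''/(2\bar f)$, where $\bar f=K_h*f$. He reports the rate $n^{-8/9}$ for $f$ in $C^4$, with nonnegative kernels and with no precaution at small values of $f$.

Near a zero of $f$, however, the correction to $M$ is of order one, and the constraint $M\ge0$ becomes active. This raises two questions.

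(1) How small can the bias and the MISE be made by nonnegative masses when $f$ touches zero?

(2) Does the answer depend on the kernel? In particular, is the rectangular shape, adopted in [10] for convenience, a good one?

Earlier work bears mainly on question (1). Hall and Turlach [5] reduce the bias to order $h^4$ by weighting the observations, and Choi and Hall [2] reduce it by moving them. Corrections of this kind involve division by $f$. Kruijer, Rousseau and van der Vaart [6] obtain high order approximation by nonnegative mixtures under smoothness conditions on $\log f$. Nguyen et al. [7] treat general kernels through the approximant $K_h*f$, and observe that this route stops at order two. The consistency results of Cruz Cortés and Scott [3] at fixed bandwidth use signed masses. The closest negative result is due to de Boor and Daniel [1]: on prescribed knots, splines with nonnegative B-spline coefficients may approximate a nonnegative function only to order $h^2$.

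Both questions are answered here for the kernels of Condition 2.1. The answer depends on whether the parabola $x^2$ is a nonnegative mixture of translates of $K$. This will be called property (Q), and it is equivalent to the complete monotonicity stated in the abstract. For every compactly supported $C^3$ density with a double zero, the exact orders as $h\to0$ are as follows (Corollary 4.1, Propositions 5.1 and 5.2).

| | least bias in $L^p$, $1\le p\le\infty$ | least MISE | examples |
|---|---|---|---|
| (Q) holds | $h^3$ | $n^{-6/7}$ | rectangular, triangular, cosine, Epanechnikov, biweight |
| (Q) fails | $h^{2+1/p}$ | $n^{-5/6}$ | $(1-x^2)^{3/2}$, triweight, tricube |

The bias is minimized over all nonnegative mixing measures. The lower bounds for the MISE allow $M$ to depend on $f$ and on an independent pilot sample. The upper bounds need no double zero, and are attained by sample splitting when bounds on the support and on $|f'''|$ are known. Section 6 decides (Q) for the listed kernels and for all kernels proportional to $(1-x^2)^\alpha$, $\alpha\ge0$.

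Thus the shape of a nonnegative kernel, which affects only a constant when $M=1$, here affects the exponent. The rectangular kernel has the best exponent. On the other hand, the rate reported in [10] needs a further hypothesis: no nonnegative mass function attains it for the $C^4$ density proportional to $x^2(1-x^2)_+^5$. The variant in [10] whose correction is evaluated at $x$, rather than at $X_i$, is not of the form (1.1) and is not considered.

The mechanism is an oscillation in the mass. A kernel with (Q) annihilates certain frequencies, and an oscillation at those frequencies restores positivity near a zero of $f$ without changing the mean of the estimator. The oscillation must die out before the support ends, and damping it costs a bias of order $h^3$. The role of Fourier zeros in reproducing polynomials is familiar from Strang and Fix [9]. The localization in Lemma 4.1 is in the spirit of Fefferman and Phong [4].

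## 2. PRELIMINARIES

CONDITION 2.1. Throughout, $K$ is an even probability density of bounded variation that is continuous and positive on $(-1,1)$ and zero elsewhere. Its Laplace transform is $\Lambda(s)=\int e^{-sy}K(y)\,dy$. Note that $\sigma^2<1$.

DEFINITION 2.1. For a compact interval $I$ and $L>0$, $\mathcal F$ is the class of densities $f\in C^3(\mathbb R)$ that vanish outside $I$ and satisfy $|f'''|\le L$. A *double zero* is a point $x_0$ with $f(x_0)=0<f''(x_0)$. For $1\le p\le\infty$,

$$d_p(f,h)=\inf_\mu\|K_h*\mu-f\|_p,$$

where $\mu$ ranges over the finite nonnegative measures on $\mathbb R$.

Constants $C$ depend only on $K$, $I$ and $L$. All measures are locally finite, and a function is identified with the measure of which it is the density. Identities involving convolutions hold almost everywhere.

DEFINITION 2.2. The kernel $K$ has *property* (Q) if $K*\nu=x^2/2$ for some nonnegative measure $\nu$. Put $\gamma=3$ if (Q) holds, and $\gamma=5/2$ otherwise.

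Recall Bernstein's theorem: a function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a nonnegative measure on $[0,\infty)$.

PROPOSITION 2.1. *Property* (Q) *holds if and only if $1/(s^3\Lambda(s))$ is completely monotone on $(0,\infty)$. In that case:*

(a) *The measure $\nu$ is unique and even, it vanishes on $(-1,1)$, and $\nu([x-\frac12,x+\frac12])\le Cx^2$. Its restriction $\nu_+$ to $[1,\infty)$ has Laplace transform $1/(s^3\Lambda(s))$.*

(b) *There are numbers $0<\omega_1\le\omega_2\le\dots$, with $\sum\omega_k^{-\beta}<\infty$ for every $\beta>1$, such that*

$$\Lambda(s)=\prod_k(1+s^2/\omega_k^2),\qquad \sigma^2=2\sum_k\omega_k^{-2}. \tag{2.1}$$

Proof. Assume (Q). Since $K$ is lower semicontinuous, so is $K*\nu$, by Fatou's lemma. Hence $K*\nu(x)\le x^2/2$ at every point. This gives the growth bound and, at $x=0$, shows that $\nu$ vanishes on $(-1,1)$. It follows that $K*\nu_+=x_+^2/2$, and so

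$$\Lambda(s)\int e^{-sx}\,\nu_+(dx)=s^{-3},\qquad \operatorname{Re}s>0.$$

This determines $\nu_+$. The same argument applies to the reflection of $\nu$, which completes (a).

The last identity also shows that the even function $\Lambda$ has only imaginary zeros. Since $\Lambda(\sqrt z)$ is a nonconstant entire function of order at most $1/2$, Hadamard's factorization theorem gives (b).

Conversely, suppose that $1/(s^3\Lambda)$ is the Laplace transform of $\nu_+\ge0$. Uniqueness of Laplace transforms gives $K*\nu_+=x_+^2/2$, and adding the reflection of $\nu_+$ gives (Q). ∎

DEFINITION 2.3. Put $P(x)=(x^2-\sigma^2)/2$, so that $K*P=x^2/2$. Under (Q), define

$$W=\nu-P,\qquad R_j=(y^jK(y))*W,\quad j=0,1,2.$$

Thus $R_0=0$, and $W$ is the oscillation described in Section 1. For the rectangular kernel, $\nu$ is the piecewise linear interpolant of $(x^2-1)/2$ at the odd integers, and $W$ has period 2. In general $W$ can be unbounded or singular, and it is controlled through the following lemma.

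LEMMA 2.1. *Under* (Q), *$R_1$ has a bounded Lipschitz version, and $R_2$ has a version satisfying*

$$|R_2(x)|\le C(1+|x|),\qquad |R_2(x-t)-R_2(x)|\le C(1+|x|)\,|t|^{1/2}\quad(|t|\le1).$$

Proof. Since $R_1$ is odd and $R_2$ is even, it suffices to take $x>0$. There $(y^jK)*\nu=(y^jK)*\nu_+$. By equation (2.1), the Laplace transforms of the latter functions, for $j=1,2$, are

$$-\frac{\Lambda'}{s^3\Lambda}=-\sum_k\frac{2}{s^2(s^2+\omega_k^2)},$$

$$\frac{\Lambda''}{s^3\Lambda}=\sum_k\frac{2}{s^3(s^2+\omega_k^2)}+\sum_{j<k}\frac{8}{s(s^2+\omega_j^2)(s^2+\omega_k^2)}.$$

Also, $(yK)*P=-\sigma^2x$ and $(y^2K)*P=\sigma^2x^2/2+c_0$ for a constant $c_0$. Inverting term by term gives

$$R_1(x)=2\sum_k\frac{\sin\omega_kx}{\omega_k^3},\qquad R_2(x)=-c_0-2\sum_k\frac{1-\cos\omega_kx}{\omega_k^4}+8\sum_{j<k}T_{jk}(x),$$

where

$$T_{jk}(x)=\frac1{\omega_j\omega_k^2}\int_0^x\sin(\omega_ju)\,\bigl(1-\cos\omega_k(x-u)\bigr)\,du.$$

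The single series are bounded and Lipschitz. Further, $|T_{jk}|\le2x/(\omega_j\omega_k^2)$ and $|T_{jk}'|\le x/(\omega_j\omega_k)$. Taking the geometric mean of the two resulting bounds for an increment, and using $\omega_j\le\omega_k$, we obtain

$$|T_{jk}(x)-T_{jk}(x')|\le2\max(x,x')\,|x-x'|^{1/2}(\omega_j\omega_k)^{-5/4}.$$

This bound and the bound for $|T_{jk}|$ are summable over $j<k$, by Proposition 2.1(b). They justify the inversion and prove the lemma. ∎

## 3. LOWER BOUNDS FOR THE BIAS

The first bound below comes from a neighborhood of the double zero. The second uses the whole interval between that zero and the end of the support.

PROPOSITION 3.1. *Let $f\in\mathcal F$ have a double zero, and let $1\le p\le\infty$. There are $c,h_0>0$ such that, for all $h\le h_0$ and all finite nonnegative measures $\mu$:*

(a) *if* (Q) *fails, then $\|K_h*\mu-f\|_{L^p(I)}\ge ch^{2+1/p}$;*

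(b) *in all cases, $\|K_h*\mu-f\|_{L^p(I)}\ge ch^3$.*

Proof. Place the double zero at $0$, which is then interior to $I$, and put $A=f''(0)$. Define

$$F_h(x)=\frac{f(hx)}{Ah^2},\qquad \mu_h(E)=\frac{\mu(hE)}{Ah^3}.$$

Then $F_h\to x^2/2$ locally uniformly, and

$$\|K*\mu_h-F_h\|_{L^p(I/h)}=A^{-1}h^{-2-1/p}\,\|K_h*\mu-f\|_{L^p(I)}. \tag{3.1}$$

Suppose that (3.1) tends to zero along a sequence $h\to0$, with $\mu$ depending on $h$. Since $\mu_h([-r,r])\le\int_{-r-1}^{r+1}K*\mu_h$, a subsequence of the $\mu_h$ converges vaguely to a measure $\nu\ge0$. Testing against continuous functions of compact support gives $K*\nu=x^2/2$. So (Q) holds, which proves (a).

By Hölder's inequality, it suffices to prove (b) for $p=1$. Suppose again that (3.1) tends to zero. As above, (Q) holds, and $\mu_h\to\nu$ along a subsequence.

Let $B$ be the right endpoint of $I$, put $b=B/h$, and let $\mu_h^+$ be the restriction of $\mu_h$ to $[0,b]$. The function $\Theta(z)=\int_{|z|}^\infty K$ is continuous and vanishes outside $(-1,1)$. Counting the mass that $K$ carries across $0$ and across $b$ gives

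$$\|K*\mu_h^+-1_{[0,b]}\,(K*\mu_h)\|_1\le\int\Theta(z)\,\mu_h(dz)+\int\Theta(z-b)\,\mu_h(dz).$$

The first integral tends to $\int\Theta\,d\nu=0$. For the second, note that $\Theta(z-b)\le\int_{b-2}^bK(x-z)\,dx$ for all $z$. It is therefore at most

$$\int_{b-2}^bK*\mu_h=\int_{b-2}^bF_h+o(1).$$

This tends to zero, because $f(u)\le L|B-u|^3/6$. Consequently,

$$\|K*\mu_h^+-1_{[0,\infty)}F_h\|_1\to0. \tag{3.2}$$

By equation (2.1), the Fourier transform of $K*\mu_h^+$ vanishes at $\omega=\omega_1$. But three integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty F_h(x)e^{-i\omega x}dx=\frac1{(i\omega)^3}\Bigl(1+\frac1A\int_0^Bf'''(u)e^{-i\omega u/h}du\Bigr)\to\frac1{(i\omega)^3}\ne0.$$

This contradicts (3.2). ∎

## 4. CONSTRUCTION OF THE KERNEL MASS

In this section $f\in\mathcal F$ is arbitrary and $h\le|I|$. The construction is made at unit bandwidth, using

$$F(x)=\frac{f(hx)}{Lh^3},\qquad G=F-\frac{\sigma^2}{2}F''.$$

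Here $F\ge0$, $|F'''|\le1$, and $F$ vanishes outside the interval $I/h$, of length $\ell=|I|/h\ge1$. Taylor's theorem gives

$$|K*G-F|\le1. \tag{4.1}$$

All approximation errors below vanish outside an interval of length $\ell+2$. Returning to the original scale multiplies their $L^p$ norms by $Lh^{3+1/p}$.

DEFINITION 4.1. A point $z$ is a *well* if $F'(z)=0$ and $a_z=F''(z)\ge3$. Put $U_z=(z-a_z,z+a_z)$. For $b>0$ let $\chi_b(x)=(1-|x|/b)_+^3$, and define

$$r=G-\sum_z a_z\,(\chi_{a_z}P)(\cdot-z),$$

where the sum extends over the wells.

LEMMA 4.1. *The intervals $U_z$ are disjoint subsets of $I/h$, so that $\sum a_z\le\ell/2$. For $|x|<a_z$,*

$$F(z+x)\ge F(z)+a_zx^2/3,\qquad r(z+x)\ge|x|^3/3-2|x|. \tag{4.2}$$

*On the whole line, $G\le2F+1$ and $-3\le r\le C(1+F)$.*

Proof. We have $F''>0$ on $U_z$, so $U_z\subset I/h$. If two of these intervals met, $F'$ would be strictly increasing on their union and could not vanish twice.

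Write $a=a_z$. For $|x|<a$, Taylor's theorem gives the first inequality in (4.2), and also

$$\bigl|r(z+x)-F(z)-a(1-\chi_a(x))P(x)\bigr|\le|x|^3/6+|x|/2.$$

Since $|x|\le a(1-\chi_a(x))\le3|x|$, it follows that

$$-3\le|x|^3/3-2|x|\le r(z+x)\le F(z)+2|x|^3+|x|\le C\bigl(1+F(z+x)\bigr).$$

At any point $x$, the inequalities $F(x\pm1)\ge0$ give

$$|F'|\le F+F''/2+1/6. \tag{4.3}$$

In particular, $G\le2F+1$.

Outside the intervals $U_z$ we have $r=G$, so it remains to show that $G\ge-3$ there. Suppose that $G(x)<-3$, and put $b=F''(x)$. Then $b>6$ and $F(x)<b/2-3$, so $|F'(x)|<b$ by (4.3). On $[x-2,x+2]$ we have $F''\ge b-2>b/2$. Hence $F'$ vanishes at a point $z$ of that interval. This point is a well with $a_z>4$, and $x\in U_z$. ∎

LEMMA 4.2. *Assume* (Q). *Let $\tau_tW$ be the translate of $W$ by $t$, and put $\Phi_{b,t}=K*(\chi_b\,\tau_tW)$. Then*

$$\|\Phi_{b,0}\|_\infty\le C/b\qquad(b\ge1/2), \tag{4.4}$$

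$$\|\Phi_{b,t}-\Phi_{b,0}\|_2\le C(|t|/b)^{1/2}\qquad(b>0,\ |t|\le1/2). \tag{4.5}$$

Proof. If $b<1/2$, then $\chi_b(\tau_tW-W)=\chi_b(P-\tau_tP)$ has $L^2$ norm at most $C|t|$, and (4.5) follows.

Let $b\ge1/2$. Only the points with $0<|x|<b+1$ need be considered. Let $\rho_x$ be $\chi_b$ minus its quadratic Taylor polynomial at $x$. On $[x-2,x+2]$, the supremum and the Lipschitz constant of $\rho_x$ are at most $Cb^{-3}$ if $|x|>2$, and at most $C/b$ otherwise. In both cases they are at most $C/(b(1+x^2))$. Since $R_0=0$,

$$\Phi_{b,t}(x)=-\chi_b'(x)R_1(x-t)+\tfrac12\chi_b''(x)R_2(x-t)+\int K(x-z-t)\,\rho_x(z+t)\,W(dz).$$

The measure $w(dz)=|W|(dz)/(1+z^2)$ has mass at most $C$ on every unit interval. Together with Lemma 2.1 and the bounds $|\chi_b'|\le3/b$, $|\chi_b''|\le6/b^2$, this gives (4.4). It also gives

$$|\Phi_{b,t}(x)-\Phi_{b,0}(x)|\le\frac Cb\bigl(|t|^{1/2}+D_t*w(x)\bigr),\qquad D_t=|K(\cdot-t)-K|.$$

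As $K$ has bounded variation, $\|D_t\|_2^2\le C|t|$. By the Cauchy–Schwarz inequality, $(D_t*w)^2\le C\,D_t^2*w$. The integral of the right-hand side over $|x|<b+1$ is at most $Cb|t|$, and (4.5) follows. ∎

PROPOSITION 4.1. *For $f\in\mathcal F$, $h\le|I|$ and $1\le p\le\infty$, we have $d_p(f,h)\le Ch^{2+1/p}$. Under* (Q), *$d_p(f,h)\le Ch^3$.*

Proof. For the first assertion take

$$m=G_+1_{\{F\ge1\}}. \tag{4.6}$$

Lemma 4.1 and the inequality $P\ge-1_{[-1,1]}$ give

$$|m-G|\le3\cdot1_{I/h}+\sum_za_z1_{[z-1,z+1]}.$$

By (4.1), $\|K*m-F\|_p\le C(\ell^{1/p}+\sum a_z)\le C\ell$. This rescales to $Ch^{2+1/p}$.

Under (Q), take the nonnegative measure

$$\mu=r_++\sum_za_z(\chi_{a_z}\nu)(\cdot-z)=G+(r_+-r)+\sum_za_z(\chi_{a_z}W)(\cdot-z).$$

At any point, at most two of the functions $\Phi_{a_z,0}(\cdot-z)$ are nonzero. Hence (4.1), (4.4) and Lemma 4.1 give $\|K*\mu-F\|_\infty\le C$. After rescaling, the error is at most $Ch^3$ and vanishes outside an interval of length $3|I|$. ∎

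Combining this with Proposition 3.1 gives the exact order of the bias.

COROLLARY 4.1. *If $f\in\mathcal F$ has a double zero, then, as $h\to0$, $d_p(f,h)$ has exact order $h^3$ under* (Q), *and exact order $h^{2+1/p}$ otherwise.* ∎

The measure $\nu$ can have atoms, whereas the estimator (1.1) requires a mixing density $Mf$ with $\int M^2f$ bounded. So $\nu$ will now be smoothed, over a width that increases with the distance from the well.

LEMMA 4.3. *Assume* (Q). *For $a\ge3$ there are nonnegative functions $u_a$ and $e_a$, vanishing outside $(-a,a)$, such that $ae_a(x)\le|x|$,*

$$\|K*(u_a-e_a-\chi_aP)\|_2^2\le C/a, \tag{4.7}$$

*and, for all $x\neq0$ and all $y$,*

$$\frac{u_a(x)}{x^2}\le Ca^2,\qquad\int_y^{y+1}\frac{u_a(x)}{x^2}\,dx\le C,\qquad\int\frac{u_a(x)^2}{x^2}\,dx\le Ca^3. \tag{4.8}$$

Proof. For $j\ge0$ put

$$b_j=2^{-j}a,\qquad\eta_j=4^{-j}/2,\qquad\psi_j=\chi_{b_j}-\chi_{b_{j+1}}.$$

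Then $0\le\psi_j(x)\le(3|x|/b_j)1_{\{|x|<b_j\}}$, and $\sum\psi_j=\chi_a$ away from $0$.

Let $\nu_j$ and $W_j$ be the averages of $\tau_t\nu$ and $\tau_tW$ over $|t|\le\eta_j$. Thus $\nu_j(x)=\nu([x-\eta_j,x+\eta_j])/(2\eta_j)$ and $W_j=\nu_j-P-\eta_j^2/6$. Define

$$u_a=\sum_j\psi_j\nu_j,\qquad e_a=\sum_j\psi_j\eta_j^2/6.$$

The bound for $\psi_j$ gives $ae_a\le|x|$. Moreover,

$$u_a-e_a-\chi_aP=\chi_aW+\sum_j\psi_j(W_j-W).$$

By Lemma 4.2, the convolution of this with $K$ has $L^2$ norm at most

$$Ca^{-1/2}+C\sum_j(\eta_j/b_j)^{1/2}\le Ca^{-1/2}.$$

This proves (4.7).

By Proposition 2.1(a), $\nu_j$ vanishes on $(-\frac12,\frac12)$ and satisfies $\nu_j\le Cx^2/\eta_j$. Also, $\nu_j/x^2$ has integral at most $C$ over each unit interval. Only indices with $b_j>1/2$ contribute to $u_a$, and for these $1/\eta_j\le8a^2$. This gives the first bound in (4.8).

For $y\ge1/2$,

$$\sum_j\sup_{[y,y+1]}\psi_j\le\sum_{b_j>y}3(y+1)/b_j\le18,$$

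and the second bound follows by symmetry. Finally,

$$\|\psi_j\nu_j/x\|_2^2\le C\eta_j^{-1}\int_{-b_j}^{b_j}\nu_j\le Cb_j^3/\eta_j\le C2^{-j}a^3.$$

The triangle inequality gives the third bound. ∎

PROPOSITION 4.2. *For $f\in\mathcal F$ and $h\le|I|$ there is a mass function $M\ge0$ such that*

$$\|K_h*(Mf)-f\|_2\le Ch^\gamma,\qquad\int M^2f\le C, \tag{4.9}$$

$$M\le Ch^{-2},\qquad\int_y^{y+h}M\le Ch\quad\text{for all }y. \tag{4.10}$$

Proof. In both cases we set $M(hx)=m(x)/F(x)$ for a suitable $m\geq0$, with $M=0$ where $f=0$.

If (Q) fails, take $m$ from equation (4.6). Then $M\le3$ by Lemma 4.1, and the bias was bounded in Proposition 4.1.

Under (Q), put

$$\tilde r=r-\sum_za_ze_{a_z}(\cdot-z),\qquad m=\tilde r_+1_{\{F\ge1\}}+\sum_za_zu_{a_z}(\cdot-z).$$

Lemma 4.1 and the bound $ae_a\le|x|$ give $-6\le\tilde r\le C(1+F)$. Therefore $m$ differs by at most $C1_{I/h}$ from

$$G+\sum_za_z\,(u_{a_z}-e_{a_z}-\chi_{a_z}P)(\cdot-z).$$

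After convolution with $K$, at most two summands overlap at any point. So (4.1) and (4.7) give

$$\|K*m-F\|_2^2\le C\Bigl(\ell+\sum_z a_z\Bigr)\le C\ell.$$

This rescales to the first bound in (4.9).

By (4.2), on $U_z$ we have $(m/F)(z+x)\le C+3u_{a_z}(x)/x^2$, and elsewhere $m\le CF$. Since $a_z\le\ell$, the first two bounds in (4.8) give (4.10). The third gives

$$\int\frac{m^2}F\le C\int F+C\sum_za_z^4\le C\int F,$$

because $\int_{U_z}F\ge2a_z^4/9$ by (4.2). This is the second bound in (4.9). ∎

## 5. THE BEST ATTAINABLE MISE

The exponent $2\gamma/(2\gamma+1)$ in this section equals $6/7$ under (Q), and $5/6$ otherwise.

PROPOSITION 5.1. *Let $f\in\mathcal F$ have a double zero. There are $c,h_0>0$, depending on $f$ and $K$, such that the estimator* (1.1) *satisfies*

$$\mathrm{MISE}\ge cn^{-2\gamma/(2\gamma+1)}$$

*for all $n$, all $h\le h_0$ and all mass functions $M\ge0$. The same holds if $(h,M)$ is random and independent of $X_1,\dots,X_n$, with $h\le h_0$.*

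Proof. By conditioning, $(h,M)$ may be taken nonrandom. We may assume $\int M^2f<\infty$, since otherwise the MISE is infinite. Let $g=K_h*(Mf)$.

If $\|g-f\|_2>|I|^{-1/2}/2$, the MISE is bounded below by a constant. Otherwise $\|g\|_2$ is bounded and $\int Mf\ge\int_Ig\ge1/2$, so that $\int M^2f\ge1/4$. For small $h_0$, equation (1.2) and Proposition 3.1 then give

$$\mathrm{MISE}\ge c\bigl(h^{2\gamma}+(nh)^{-1}\bigr)\ge cn^{-2\gamma/(2\gamma+1)}.\qquad∎$$

By (1.2) and (4.9), the mass function of Proposition 4.2 attains this order. It depends on $f$, but a pilot estimate can replace $f$ with no loss in rate.

PROPOSITION 5.2. *Let $h=n^{-1/(2\gamma+1)}\le|I|$. There is a mass function $M\ge0$, determined by $K$, $I$, $L$ and an independent second sample of size $n$ from $f$, for which*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\le Cn^{-2\gamma/(2\gamma+1)}.$$

Proof. From the second sample form an ordinary kernel estimator $f^*$, using a fixed bounded, compactly supported kernel of order 4 and bandwidth $n^{-1/7}$. The usual bias and variance bounds ([11], Chapter 1) give $E\|f^*-f\|_2^2\le Cn^{-6/7}$ on $\mathcal F$.

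Fix an $L^2$-dense sequence in $\mathcal F$. Let $\tilde f$ be its first member whose distance from $f^*$ is within $1/n$ of the distance from $f^*$ to $\mathcal F$. Then $\Delta=f-\tilde f$ satisfies $\|\Delta\|_2\le2\|f^*-f\|_2+1/n$, and so $E\|\Delta\|_2^2\le Cn^{-6/7}$. Let $M$ be the mass function of Proposition 4.2 for $\tilde f$.

Cover $I$ by at most $C/h$ consecutive intervals of length $h$, and let $s_j$ be the supremum of $|\Delta|$ on the $j$th. On each interval, $\Delta$ is within $Lh^3$ of a quadratic polynomial. Equivalence of norms on the quadratics gives

$$h\sum_js_j^2\le C(\|\Delta\|_2^2+h^6).$$

By (4.10), the integral of $M|\Delta|$ over the $j$th interval is at most $Chs_j$. Hence

$$\|M\Delta\|_1+\|K_h*(M\Delta)\|_2\le C(\|\Delta\|_2+h^3).$$

Conditionally on the second sample, the bias is

$$\bigl(K_h*(M\tilde f)-\tilde f\bigr)+K_h*(M\Delta)-\Delta.$$

Its expected squared norm is thus at most $C(h^{2\gamma}+n^{-6/7})$. Also,

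$$\int M^2f\le\int M^2\tilde f+\|M\|_\infty\|M\Delta\|_1\le C+Ch^{-2}(\|\Delta\|_2+h^3).$$

The right-hand side has bounded expectation, since $h^{-2}\le n^{1/3}$. Equation (1.2) completes the proof. ∎

## 6. COMPARING KERNEL SHAPES

It remains to decide which kernels have (Q). Several common ones can be read off from Proposition 2.1.

PROPOSITION 6.1. (a) *Property* (Q) *holds for a convolution of at most three centered uniform densities whose half-widths sum to* 1. *It also holds for the cosine kernel $(\pi/4)\cos(\pi x/2)$.*

(b) *Property* (Q) *fails if $K(1-t)=o(t^2)$ as $t\downarrow0$. In particular, it fails for the triweight and tricube kernels, proportional to $(1-x^2)^3$ and $(1-|x|^3)^3$.*

Proof. For half-widths $l_1,\dots,l_m$, we have $1/(s^3\Lambda)=s^{m-3}\prod_i(l_i/\sinh l_is)$. Every factor is completely monotone, since $m\le3$ and $1/\sinh s=2\sum_{j\ge0}e^{-(2j+1)s}$.

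For the cosine kernel, $1/(s^3\Lambda)=(4\pi^{-2}+s^{-2})/(s\cosh s)$. Here $1/(s\cosh s)$ is the Laplace transform of twice the indicator of $\bigcup_{j\ge0}[4j+1,4j+3]$.

In case (b),

$$s^3e^{-s}\Lambda(s)=s^3\int_0^2e^{-st}K(1-t)\,dt\to0\qquad(s\to\infty).$$

Under (Q), its reciprocal would equal $\int e^{-s(x-1)}\nu_+(dx)$, which is nonincreasing in $s$. This is impossible. ∎

For the rest of this section, $K$ is proportional to $(1-x^2)^\alpha$ on $(-1,1)$, with $\alpha\ge0$, and $\lambda=\alpha+1/2$. Then

$$\Lambda(i\xi)=\Gamma(\lambda+1)(2/\xi)^\lambda J_\lambda(\xi).$$

The zeros $\pm\omega_k$ of this function are real and simple. Put $N(x)=(\pi x/2)\bigl(J_\lambda^2(x)+Y_\lambda^2(x)\bigr)$. The following facts are classical ([8], Section 10.18; [12], Sections 13.73 and 13.74).

(i) $J_\lambda=(2N/(\pi x))^{1/2}\sin\varphi$, where $\varphi(0+)=0$, $\varphi'=1/N$, and $\varphi(x)=x-\pi\alpha/2+o(1)$ as $x\to\infty$.

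(ii) $N$ is nonincreasing in $x$, nondecreasing in $\alpha$, and tends to 1 as $x\to\infty$. For $\alpha=0,1,2$ it equals $1$, $1+x^{-2}$ and $1+3x^{-2}+9x^{-4}$, respectively.

Since $\varphi(\omega_k)=k\pi$, it follows that

$$k\pi\le\omega_k=(k+\alpha/2)\pi-\delta_k,\qquad\delta_k=\int_{\omega_k}^\infty(1-1/N)\downarrow0. \tag{6.1}$$

Titchmarsh's convolution theorem will also be used: for nonzero distributions with supports bounded on the left, the left endpoints of the supports add under convolution.

LEMMA 6.1. *For $0\le\alpha\le2$ there is a distribution $v$, supported in $[1,\infty)$, such that $K*v=x_+^2/2$. Property* (Q) *holds if and only if $v\ge0$. On $(0,\infty)$, in the sense of distributions,*

$$v=P+\sum_{k\ge1}(-1)^{k+1}A_k\cos\omega_kx,\qquad A_k=\frac{\sqrt\pi\,\omega_k^{\alpha-2}N(\omega_k)^{1/2}}{2^\alpha\,\Gamma(\alpha+3/2)}. \tag{6.2}$$

Proof. On the circles $|s|=(k+\alpha/2+1/2)\pi$, for large $k$, Hankel's asymptotic formula ([12], Section 7.21) gives

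$$|s^3\Lambda(s)|^{-1}\le C|s|^{\alpha-2}e^{-|\operatorname{Re}s|}.$$

The mean of this bound over the circle tends to zero. By Cauchy's theorem, $1/(s^3\Lambda)$ is therefore the sum of its principal parts. Computing the residues from (i) gives

$$\frac1{s^3\Lambda(s)}=\frac1{s^3}-\frac{\sigma^2}{2s}+\sum_k(-1)^{k+1}\frac{A_ks}{s^2+\omega_k^2}.$$

Thus $1/(s^5\Lambda)$ is the Laplace transform of the continuous function

$$V(x)=\frac{x^4}{24}-\frac{\sigma^2x^2}4+\sum_k(-1)^{k+1}A_k\frac{1-\cos\omega_kx}{\omega_k^2},\qquad x\ge0,$$

extended by zero to $x<0$. So $K*V=x_+^4/24$, and Titchmarsh's theorem places the support of $V$ in $[1,\infty)$.

Take $v=V''$. Under (Q), $v=\nu_+$ by uniqueness of Laplace transforms. Conversely, if $v\ge0$, then $v$ is a measure, and adding its reflection gives (Q). ∎

PROPOSITION 6.2. *For $\alpha\ge0$, the kernel proportional to $(1-x^2)^\alpha$ has property* (Q) *if and only if $0\le\alpha\le1$ or $\alpha=2$.*

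Proof. Proposition 6.1(b) excludes $\alpha>2$. Three cases remain.

*Case $1<\alpha<2$.* As $q$ runs through the odd positive integers, the numbers $\pi(2-\alpha)q/2$ start below $\pi/2$ and increase by equal steps smaller than $\pi$. One of them lies in $(\pi/2,3\pi/2)$, and for that $q$ we have $\cos(\pi\alpha q/2)>0$. By (6.1),

$$(-1)^{k+1}\cos\omega_kq\to-\cos(\pi\alpha q/2)<0.$$

For $0<\varepsilon<1$, the quotient $\bigl(V(q+\varepsilon)-2V(q)+V(q-\varepsilon)\bigr)/\varepsilon^2$ equals

$$P(q)+\frac{\varepsilon^2}{12}+\sum_k(-1)^{k+1}A_k\cos(\omega_kq)\Bigl(\frac{\sin(\omega_k\varepsilon/2)}{\omega_k\varepsilon/2}\Bigr)^2.$$

Since $\sum A_k=\infty$, Fatou's lemma shows that this tends to $-\infty$ as $\varepsilon\to0$. So $V$ is not convex, and (Q) fails.

*Case $0\le\alpha\le1$.* First consider $x<3$. Put $\kappa(t)=K(t-1)$ and $u=v(\cdot+1)$. Both are supported in $[0,\infty)$, and

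$$\kappa*u=t_+^2/2. \tag{6.3}$$

By Titchmarsh's theorem, this equation on $t<2$ determines $u$ on $t<2$. For $0<t<2$, the binomial series gives

$$\kappa(t)=c\,t^\alpha(1-t/2)^\alpha=c\,t^\alpha\Bigl(1-\sum_{j\ge1}\beta_jt^j\Bigr),\qquad c>0,\quad\beta_j\ge0.$$

Hence $\kappa=c\,(t_+^\alpha-t_+^\alpha*H)$ there, where $H(t)=\sum_j\beta_jt^{j-1}/\mathrm B(\alpha+1,j)$ and $\mathrm B$ is the beta function. The function $H$ is continuous and nonnegative on $[0,2)$. The solution of (6.3) on $t<2$ is a positive multiple of the Neumann series $\sum_{m\ge0}H^{*m}*t_+^{1-\alpha}$. Thus $v\ge0$ on $(-\infty,3)$.

For larger $x$ we bound the series (6.2). By (ii), the $A_k$ decrease, $\delta_k\le1/(k\pi)$, and $N(\omega_k)^{1/2}<1.05$. With $t=\alpha-1/2$, it follows that

$$A_k\le\frac{1.05}{\pi\sqrt2}\,\frac{(\pi/2)^t}{\Gamma(2+t)}\,k^{\alpha-2}\le\frac{k^{\alpha-2}}4.$$

For the last step, convexity gives $\log\Gamma(2+t)\ge t\,\Gamma'(2)$, with $\Gamma'(2)=0.422\ldots$, while $\log(\pi/2)=0.451\ldots$ and $|t|\le1/2$. So the middle factor is less than $1.02$.

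Replacing $\omega_k$ by $(k+\alpha/2)\pi$ in the cosines changes any partial sum of the series by at most $x\sum A_k\delta_k\le\pi x/24$. Write $x=q+\theta/\pi$, with $q$ odd and $|\theta|\le\pi$. We may assume $\theta\ne0$. The new terms are $-A_k\cos(k\theta+\pi\alpha x/2)$. Since $\pi\alpha x/2=\pi q/2+\theta/2-(1-\alpha)\pi x/2$,

$$|\cos(k\theta+\pi\alpha x/2)|\le(k+\tfrac12)|\theta|+(1-\alpha)\pi x/2.$$

Also, $(1-\alpha)\sum_{k\le m}k^{\alpha-2}\le2$ for every $m$. The terms with $k\le1/|\theta|$ therefore contribute at most $3/8+\pi x/4$ in absolute value.

For the remaining terms, $A_k\le|\theta|/4$, and sums of consecutive cosines are bounded by $1/|\sin(\theta/2)|\le\pi/|\theta|$. Summation by parts bounds their contribution by $\pi/4$. Altogether,

$$v\ge\frac{x^2-1}2-1.17-0.92x\qquad\text{on }(0,\infty).$$

The right-hand side is positive on a neighborhood of $[3,\infty)$. Hence $v\ge0$ everywhere.

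*Case $\alpha=2$.* On $(0,2)$, $\kappa$ agrees with the polynomial $\frac{15}{16}t^2(2-t)^2$. The Laplace transform of this polynomial over $(0,\infty)$ is $15(s^2-3s+3)/(2s^5)$. So on $t<2$ the solution of (6.3) is the inverse transform of $\frac2{15}s^2/(s^2-3s+3)$. It consists of an atom of size $2/15$ at $0$ and the density

$$\frac{4\sqrt3}{15}\,e^{3t/2}\cos\Bigl(\frac{\sqrt3\,t}2-\frac\pi6\Bigr),\qquad0<t<2.$$

This density is positive because $\sqrt3<2\pi/3$. Again $v\ge0$ on $(-\infty,3)$.

Put $j=k+1$. By (ii), $1-1/N\le3/x^2$, so $\delta_k\le3/\omega_k<1$. Equation (6.1) then gives

$$\omega_k\ge2.5j,\qquad\delta_k\le1.2/j,\qquad0\le N(\omega_k)^{1/2}-1\le0.32/j^2.$$

With $\theta$ as before, the $k$th term of the series (6.2) is

$$\tfrac2{15}N(\omega_k)^{1/2}\cos(j\theta-\delta_kx)=\tfrac2{15}\bigl(\cos j\theta+x\delta_k\sin j\theta+\varepsilon_j\bigr),$$

where $|\varepsilon_j|\le(0.32+0.72x^2)/j^2$. Hence $\sum_{j\ge2}|\varepsilon_j|\le(1+x^2)/2$.

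Splitting at $j=1/|\theta|$ and summing by parts bounds the partial sums of $\sum\delta_k\sin j\theta$ by $1.2(1+\pi)<5$. By Poisson summation, $\frac12+\sum_{j\ge1}\cos j\theta$ is a nonnegative measure in $x$. So $\sum_{j\ge2}\cos j\theta\ge-3/2$ as a distribution. Therefore

$$v\ge\frac{x^2-1}2-\frac2{15}\Bigl(2+5x+\frac{x^2}2\Bigr)\qquad\text{on }(0,\infty).$$

This bound is also positive on a neighborhood of $[3,\infty)$, and so $v\ge0$. ∎

Thus the Epanechnikov kernel ($\alpha=1$) and the biweight kernel ($\alpha=2$) both attain $n^{-6/7}$. At a density with a double zero, every member of the family strictly between them is limited to $n^{-5/6}$.

## 7. AN EXTENSION TO VARIABLE KERNEL LOCATION

Proposition 3.1 concerns arbitrary nonnegative mixing measures. It therefore also covers methods that move the kernel centers, as in [2].

PROPOSITION 7.1. *Let $f\in\mathcal F$ have a double zero. There are $c,h_0>0$ with the following properties for $h\le h_0$.*

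(a) *Every estimator $\sum_iw_iK_h(x-Z_i)$ with $w_i\ge0$ has integrated squared error at least $ch^{2\gamma}$ for every sample, however the $w_i$ and $Z_i$ depend on the data.*

(b) *The bound of Proposition* 5.1 *holds for $n^{-1}\sum_iM(X_i)K_h(x-T(X_i))$ whenever $M\ge0$ and $(h,M,T)$ is independent of $X_1,\dots,X_n$.*

Proof. Part (a) is Proposition 3.1 with $p=2$. In (b), the conditional mean is $g=K_h*\mu$, where $\mu$ is the image of $Mf$ under $T$. Equation (1.2) and the proof of Proposition 5.1 remain valid for this $g$. ∎

With a bandwidth of order $n^{-1/9}$, as in [10], part (a) gives an integrated squared error of at least $cn^{-2/3}$. This is of larger order than the MISE of the ordinary estimator at its own optimal bandwidth.

Independence is used only in bounding the variance. For masses computed from the same observations that carry the kernels, part (a) restricts the usable bandwidth, but the lower bounds $n^{-6/7}$ and $n^{-5/6}$ are not asserted.

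## REFERENCES

[1] C. de Boor and J. W. Daniel, *Splines with nonnegative B-spline coefficients*, Math. Comp. 28 (1974), pp. 565–568.

[2] E. Choi and P. Hall, *Data sharpening as a prelude to density estimation*, Biometrika 86 (1999), pp. 941–947.

[3] E. Cruz Cortés and C. Scott, *Consistent kernel density estimation with non-vanishing bandwidth*, arXiv:1705.08921 (2017).

[4] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Nat. Acad. Sci. U.S.A. 75 (1978), pp. 4673–4674.

[5] P. Hall and B. A. Turlach, *Reducing bias in curve estimation by use of weights*, Comput. Statist. Data Anal. 30 (1999), pp. 67–86.

[6] W. Kruijer, J. Rousseau and A. van der Vaart, *Adaptive Bayesian density estimation with location-scale mixtures*, Electron. J. Statist. 4 (2010), pp. 1225–1257.

[7] H. D. Nguyen, T. Nguyen, J. Westerhout and X. Guo, *Approximation rates for finite mixtures of location-scale models and fast least-squares estimators*, arXiv:2508.10612 (2025).

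[8] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, Cambridge 2010.

[9] G. Strang and G. Fix, *A Fourier analysis of the finite element variational method*, in: Constructive Aspects of Functional Analysis, Cremonese, Rome 1973, pp. 793–840.

[10] M. L. Sturgeon, *The use of variable kernel mass in density estimation*, Probab. Math. Statist. 23 (2003), pp. 189–207.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York 2009.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd edition, Cambridge University Press, Cambridge 1944.
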